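# Braids, Complex Statistics, and the Third Virial Coefficient of Anyons - A Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Alonso proposed to obtain the virial coefficients of anyons by counting braids, which produces cosine series in the statistics parameter $\nu$. We determine how accurate a finite sum of this form can be for the third coefficient $a_3(\nu)$ of ideal point anyons, defined with the Friedrichs boundary condition and a harmonic regulator. On any given interval, every ratio of cosine polynomials of degree $M$ has maximum error at least $e^{-C(M+1)}$, and exponential accuracy is attainable. In particular, the Myrheim–Olaussen formula is false, and no finite number of further powers of $\sin^2\pi\nu$ can repair it. The reason is that the continuation of $a_3$ to complex $\nu$ is multivalued.

## 1. Introduction

We begin with what is known about the equation of state of anyons. The second virial coefficient is a quadratic polynomial in $\nu$ for $0\le\nu\le2$ [1]. For the third, Sen found an exact mirror symmetry [2], and Dasnières de Veigy and Ouvry computed the second order of perturbation theory [3]. Myrheim and Olaussen [4] suggested that

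$$a_3(\nu)=\frac1{36}+\frac{\sin^2\pi\nu}{12\pi^2}, \tag{1}$$

and an independent numerical study agreed [5]. More precise numerical work then indicated an additional term, $-(1.652\pm0.012)10^{-5}\sin^4\pi\nu$ [6]. A rapidly convergent series in $\sin^2\pi\nu$ has been expected since [7]. To our knowledge, the evidence against (1) has remained numerical, and it was not known whether this series terminates.

Jain and Alonso [8] reached such series from a different direction. Their random-wave ansatz leads to sums over the braid group, in which a braid with at most $M$ generators carries a phase $e^{i\pi j\nu}$ with $|j|\le M$. Their Eq. (44) is a ratio of two such sums. Their Eq. (46) gives the contribution of triple exchanges, which they compare with (1).

This raises the question of how far a finite count of braids can take us, even with the best possible weights. We show that it never gives $a_3$ exactly, and that an error $\varepsilon$ requires $M$ at least of order $\log(1/\varepsilon)$. Throughout, the anyons are ideal point particles with the Friedrichs boundary condition, and $a_3$ is defined by the harmonic regulator, as in [2–5].

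The proof uses complex $\nu$. A nonconstant cosine polynomial grows exponentially in the imaginary direction, whereas we bound the real part of every branch of $a_3$ in a vertical strip from above by a polynomial. Several ingredients have precedents. For the unitary gas, Castin and Werner [9] wrote the third cluster coefficient as an integral over imaginary scaling exponents, and its behaviour when an exponent vanishes is studied in [10]. Inverse-square operators of complex order are treated in [11]. Our wave kernel is of the Sommerfeld type used by Cheeger and Taylor [12]. The principle that very fast rational approximation forces single-valuedness is Gonchar's [13].

In Section 2 we continue the three-body spectrum to complex $\nu$. In Section 3 we express $a_3$ through this spectrum and, for completeness, derive the two known facts from [2,3] that we need. Section 4 contains the growth estimate, the multivaluedness and the lower bound. We end with some remarks on what remains open.

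## 2. Scaling Exponents for Real and Complex Statistics

We set $\hbar$, the mass and the temperature equal to one. Anyons in a harmonic well are described by symmetric functions of $z_1,\dots,z_N\in\mathbb C$ and the Hamiltonian

$$\tfrac12(-i\nabla+\nu A)^2+\tfrac12\omega^2|z|^2,\qquad A=\nabla\arg\Delta,\qquad \Delta=\prod_{i<j}(z_i-z_j).$$

We take the Friedrichs extension from smooth functions that vanish near collisions. In terms of the partition functions $Z_N$,

$$b_2=\lim_{\omega\to0}\frac{2Z_2-Z_1^2}{Z_1},\qquad b_3=\lim_{\omega\to0}\frac{3Z_3-3Z_2Z_1+Z_1^3}{Z_1},\qquad a_3=4b_2^2-2b_3. \tag{2}$$

These quantities are even in $\nu$ and have period two. For $0\le\nu\le2$, the one- and two-body spectra give

$$Z_1=\frac1{4\sinh^2(\omega/2)},\qquad \frac{Z_2}{Z_1}=\frac{\cosh\omega(1-\nu)}{2\sinh^2\omega},\qquad b_2=\frac{(1-\nu)^2}2-\frac14. \tag{3}$$

The relative position of three particles is a point $x=(u,v)\in\mathbb C^2$. The permutation group $S_3$ acts by real orthogonal matrices, with one transposition acting as $\tau(u,v)=(-u,v)$. Collisions occur where $e\cdot x=0$, for three real unit vectors $e$ with sum zero. On the unit sphere $S\subset\mathbb C^2$ they form three great circles at mutual distance $\pi/3$.

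Consider the angular operator $H=1+(-i\nabla+\nu A)^2$ on three spaces:

- $X=S/S_3$, with $A=\nabla\arg\Delta$;
- $Y=S/\{1,\tau\}$, with $A=\nabla\arg u$;
- $S$, with $A=0$.

We write its eigenvalues as $\lambda=\mu^2$ and call the numbers $\mu\ge1$ the exponents. For sums over exponents, counted with multiplicity, put

$${\sum}^*=\sum_X-\sum_Y+\frac13\sum_S,$$

and define $\mathrm{Tr}^*$ likewise. Each exponent produces the energies $\omega(\mu+1+2j)$, $j\ge0$. Hence

$$b_3=\lim_{\omega\to0}\frac3{2\sinh\omega}{\sum}^*e^{-\omega\mu}. \tag{4}$$

On $S$ the exponents are the positive integers, with multiplicity $\mu^2$. On $Y$, for $0<\nu<2$, they are

$$\mu=m+|n|+2j+1,\qquad m\in\{\nu,2-\nu\}+2\mathbb N_0,\quad n\in\mathbb Z,\quad j\in\mathbb N_0. \tag{5}$$

We now let $\nu$ range over the strip

$$\mathcal T=\{1/4<\operatorname{Re}\nu<7/4\},\qquad y=\operatorname{Im}\nu.$$

Formula (5) defines the exponents on $Y$ throughout $\mathcal T$, and our task is to define them on $X$. The letters $C,c$ denote positive constants, independent of $\nu$, which may change from line to line.

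We first construct an explicit kernel on $Y$. Write $x=(\sin\theta\,e^{i\varphi},\cos\theta\,e^{i\chi})$, and for two points put

$$p=\cos\theta\cos\theta'\cos(\chi-\chi'),\qquad q=\sin\theta\sin\theta',\qquad\phi=\varphi-\varphi'.$$

For a bounded function $g$ on $(-\infty,1]$, define

$$\mathcal K_g(x,x')=\sum_{\substack{\alpha\in\phi+\pi\mathbb Z\\|\alpha|<\pi}}e^{-i\nu\alpha}g(p+q\cos\alpha)-\frac{2\sin\pi\nu}{\pi}\int_{-\infty}^\infty\frac{g(p-q\cosh s)\,e^{-\nu s}}{1-e^{2i\phi-2s}}\,ds. \tag{6}$$

For real $\nu\in\mathcal T$, this is the kernel of

$$4\pi\int_{-\infty}^1g(\gamma)\,w(\gamma,\sqrt H)\,d\gamma, \tag{7}$$

where, for $0\le t\le\pi$ and $s\ge0$,

$$w(\cos t,\mu)=\frac{\sin\mu t}\mu,\qquad w(-\cosh s,\mu)=\frac{\sin\pi\mu}\mu e^{-\mu s}.$$

To see this, take $g(\gamma)=e^{r\gamma}$ with $r>0$, and use Schläfli's integral

$$I_m(r)=\frac1\pi\int_0^\pi e^{r\cos t}\cos mt\,dt-\frac{\sin\pi m}\pi\int_0^\infty e^{-r\cosh s-ms}ds.$$

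An integration by parts turns (7) into $4\pi^2I_{\sqrt H}(r)/r$. Summing two geometric series identifies (6) with $2e^{rp}\sum_{\ell\ \mathrm{even}}e^{i\ell\phi}I_{|\ell+\nu|}(rq)$. After multiplication by $(r/2\pi)^2e^{-r}$, both expressions are the Aharonov–Bohm heat kernel on $\mathbb C^2/\{1,\tau\}$ at time $1/r$, between points of unit radius. The first comes from separating the radius, and the second from separating $u$ and $v$. Matrix elements of (6) and (7) between bounded functions are thus measures in $\gamma$ with the same Laplace transform, so they agree.

Fix $\delta=1/10$. For a bounded function $f$ supported in $[0,\delta]$, set

$$F(\mu)=\int_0^\delta f(t)\frac{\sin\mu t}\mu\,dt.$$

The operator $F(\sqrt H)$ corresponds to $g(\cos t)=f(t)/(4\pi\sin t)$, with $g=0$ below $\cos\delta$. Every argument of $g$ in (6) is at most $\cos d$, where $d$ is the distance from $x$ to $x'$ in $Y$. Therefore the kernel vanishes for $d>\delta$, and for all $\nu\in\mathcal T$,

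$$|\mathcal K_g|\le Ce^{\pi|y|}\|f\|_\infty\frac{1+|\log|\sin\phi||}{d}.$$

The right side is square integrable on $Y\times Y$, by Hölder's inequality and the integrability of $d^{-5/2}$. The same bound justifies the use of this unbounded $g$, by truncation.

Next we transfer the kernel to $X$. Represent $x'\in X$ by a point whose nearest collision circle is $u=0$. The other circles are at distance at least $\pi/6$, and every permutation outside $\{1,\tau\}$ moves the point by at least $\pi/3$. The balls of radius $2\delta$ about $x'$ in $X$ and in $Y$ are therefore isometric. On these balls the two vector potentials differ by the gradient of $\xi=\arg[(z_1-z_3)(z_2-z_3)]$, and this gradient is uniformly bounded.

For real $\nu$, waves propagate with unit speed, also for the Friedrichs extension, since its form domain is stable under multiplication by Lipschitz functions. Thus the kernel of $F(\sqrt H)$ on $X$ is $e^{-i\nu(\xi(x)-\xi(x'))}\mathcal K_g(x,x')$. On $S$ it is simply $g(\cos d)$.

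It follows that, on each of the three spaces, $F(\sqrt H)$ extends holomorphically to $\mathcal T$ as a Hilbert–Schmidt operator. Moreover,

$$\|F(\sqrt H)\|_2\le Ce^{C|y|}\|f\|_\infty,\qquad \mathrm{Tr}^*F(\sqrt H)^2=0. \tag{8}$$

To prove the trace identity, note that the gauge factors cancel on the diagonal of the squared operator. That diagonal is the same function of the distance to the collision circle on $X$ and on $Y$. Beyond distance $\delta$, it equals its constant value on $S$. The tubes of radius $\delta$ in $X$ and $Y$ are isometric, and $\operatorname{vol}X-\operatorname{vol}Y+\frac13\operatorname{vol}S=0$. This gives the identity.

We can now construct a resolvent. Choose a smooth cutoff $\eta$, equal to one on $[0,\delta/2]$ and to zero near $\delta$. Let $P(k)$ and $E(k)$ be the operators associated with $f=\eta e^{-kt}$ and $f=(\eta''-2k\eta')e^{-kt}$. For real $\nu$, two integrations by parts give $(H+k^2)P=1-E$. For $|\arg k|\le5\pi/12$, (8) gives

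$$\|P\|_2\le Ce^{C|y|},\qquad\|E\|_2\le Ce^{C|y|-c|k|}.$$

Put $\Lambda=C_0(1+|y|)$, with $C_0\ge4$ sufficiently large. In the region

$$|k|\ge\Lambda,\qquad|\arg k|\le5\pi/12, \tag{9}$$

we have $\|E\|\le1/2$, and we define $G(k)=P(1-E)^{-1}$. For real $\nu$ this is $(H+k^2)^{-1}$. By the identity theorem, the relation

$$G(k)-G(k')=(k'^2-k^2)G(k)G(k')$$

persists for complex $\nu$.

Consequently the nonzero eigenvalues of $G(k)$ on $X$ have the form $(k^2+\lambda)^{-1}$, for a list of numbers $\lambda$ independent of $k$. We count them with algebraic multiplicity. None equals $-k^2$ for $k$ in (9), so

$$|\lambda|<\Lambda^2\quad\text{or}\quad|\arg\lambda|<\pi/6. \tag{10}$$

The squares of the exponents (5) also satisfy (10), because $|\operatorname{Im}\mu|=|y|$.

On each space, $\mathrm{Tr}\,G(k)^2=\sum(k^2+\lambda)^{-2}$. This is Lidskii's theorem on $X$, and follows by continuation from real $\nu$ on $Y$. Since $\mathrm{Tr}^*P^2=0$, we obtain in (9)

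$$R(k):={\sum}^*\frac1{(k^2+\lambda)^2}=\mathrm{Tr}^*(G^2-P^2),\qquad|R(k)|\le Ce^{-c|k|}. \tag{11}$$

Here we used $|\mathrm{Tr}(G^2-P^2)|\le6\|P\|_2^2\|E\|$. The choice of $C_0$ absorbs the factors $e^{C|y|}$.

Although our norm bounds are exponential in $y$, the eigenvalues obey a much better estimate. On each of the three spaces,

$$\sum\frac1{|k^2+\lambda|^2}\le\frac Ck\qquad\text{for real }k\ge2\Lambda. \tag{12}$$

On $Y$ and $S$ this follows from the explicit exponents, since $|k^2+\mu^2|\ge\frac34k^2+(\operatorname{Re}\mu)^2$. Equation (11) then gives $|\mathrm{Tr}\,G(k)^2|\le C/k$ on $X$. By (10), every $k^2+\lambda$ has argument between $-\pi/6$ and $\pi/6$. Thus $\operatorname{Re}(k^2+\lambda)^{-2}\ge\frac12|k^2+\lambda|^{-2}$, which proves (12) on $X$.

Finally, we record a *local splitting* of the spectrum. Fix $\nu_0\in\mathcal T$ and $\rho>\Lambda(\nu_0)^2$ such that no eigenvalue at $\nu_0$ has modulus $\rho$. For a fixed large $K$, the Riesz projection of $G(K)$ belonging to $|\lambda|<\rho$ has finite rank and is holomorphic near $\nu_0$. These $\lambda$ are therefore the roots of a monic polynomial with holomorphic coefficients. If $G'$ is the complementary part of $G(K)$, then

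$$\sum_{|\lambda|>\rho}(k^2+\lambda)^{-2}=\mathrm{Tr}\big[G'(1+(k^2-K^2)G')^{-1}\big]^2.$$

By (10), this is holomorphic in $(k,\nu)$ for $\nu$ near $\nu_0$ and $|\arg k|\le5\pi/12$, including $k=0$.

## 3. Third virial coefficient on the real axis

Let $\nu$ lie in a small complex neighbourhood of a real point of $\mathcal T$. By the local splitting and (10), all eigenvalues satisfy $|\lambda|>1/2$ and $|\arg\lambda|<\pi/6$. For their roots with positive real part,

$$e^{-\omega\mu}=\frac4\pi\int_0^\infty\frac{k(\sin\omega k-\omega k\cos\omega k)}{\omega^2(k^2+\mu^2)^2}\,dk.$$

Rotate the terms containing $e^{\pm i\omega k}$ to the rays $\arg k=\pm\pi/4$. There we may sum over $\mu$ under the integral, by absolute convergence. After forming $\sum^*$, we rotate back using (11). Since $|\sin t-t\cos t|\le t^3/3$ for $t\ge0$, dominated convergence in (4) gives

$$b_3(\nu)=\frac2\pi\int_0^\infty k^4R(k)\,dk. \tag{13}$$

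The convergence is uniform in the complex neighbourhood. Hence $b_3$ is real analytic on $(1/4,7/4)$, and its Taylor coefficients may be computed before the limit $\omega\to0$.

We next derive the mirror symmetry by Sen's supersymmetry argument [2]. Let $0<\nu<1$. Multiply an eigenfunction on $X$ by $e^{i\nu\arg\Delta}$ and extend it homogeneously with degree $\mu-1$. This identifies the eigenspace with the multivalued harmonic functions $\Psi$ of that degree which have exchange phase $e^{i\pi\nu}$ and are bounded on $S$. Indeed, eigenfunctions are bounded by the diamagnetic inequality. Conversely, a logarithmic cutoff at the collisions shows that a bounded solution belongs to the form domain.

Near a point with $u=0\ne v$, difference quotients in $v$ are again bounded harmonic functions with the same phase, and their moduli are subharmonic. The local energy estimate therefore bounds all derivatives of $\Psi$ in $v,\bar v$. Thus $\partial_u\bar\partial_u\Psi$ is bounded. Solving this Poisson equation in angular modes gives $\Psi=c(v)u^\nu+O(|u|)$, since the next power, $2-\nu$, exceeds one. The interior gradient estimate now shows that $\bar\partial_u\Psi$ is bounded. At parameter $\nu+1$ the leading term is $\bar u^{1-\nu}$, and $\partial_u\Psi$ is bounded instead.

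The operators

$$Q=u\bar\partial_v-v\bar\partial_u,\qquad Q^\dagger=\bar v\partial_u-\bar u\partial_v$$

commute with the Laplacian, preserve degree and change sign under transpositions. By the bounds just proved, they are mutually adjoint maps between the eigenspaces at $\nu$ and $\nu+1$. The difference of multiplicities is therefore $\dim\ker Q-\dim\ker Q^\dagger$.

On $S$, the equation $Q\Psi=0$ is the tangential Cauchy–Riemann equation. A solution of definite angular momentum extends holomorphically along rays, and $\Psi/\Delta^\nu$ has removable singularities. So $\ker Q$ consists of $\Delta^\nu$ times symmetric polynomials. Likewise, $\ker Q^\dagger$ consists of $\bar\Delta^{1-\nu}$ times their conjugates. These polynomials are freely generated in degrees two and three.

Put $\beta=\frac12-\nu$. This count, together with (3), gives

$$\sum_Xe^{-\omega\mu}\Big|^{\nu}_{\nu+1}=\frac{\sinh3\omega\beta}{2\sinh\omega\,\sinh(3\omega/2)},\qquad\sum_Ye^{-\omega\mu}\Big|^{\nu}_{\nu+1}=\frac{\sinh\omega\beta}{2\sinh\omega\,\sinh(\omega/2)}.$$

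By (4), $b_3(\nu)-b_3(\nu+1)=2\beta(\beta^2-\frac14)$. This equals $2[b_2(\nu)^2-b_2(\nu+1)^2]$. Together with the free-gas values $a_3(0)=a_3(1)=1/36$, it proves

$$a_3(\nu+1)=a_3(\nu)\qquad(\nu\in\mathbb R). \tag{14}$$

In particular, $a_3$ is real analytic on the whole real line.

We also need to know that $a_3$ is not constant. We compute its second-order term at the Fermi point by the method of [3]. Put $\nu=1+\alpha$, and gauge away the integer part, so that the wave functions on $\mathbb C^2$ are antisymmetric. Let $\mathcal H_\alpha$ be the relative Hamiltonian in the well, and put

$$V=\sum_eV_e,\qquad V_e=-2(e\cdot x)^{-1}\,e\cdot\bar\partial.$$

Antisymmetric functions satisfy Hardy's inequality $\|\psi/(e\cdot x)\|\le\|\nabla\psi\|$. Thus $\mathcal H_\alpha$ and $\mathcal H_0+\alpha V$ are analytic families of forms near $\alpha=0$. For small $\alpha>0$, they satisfy the form identity $\mathcal H_\alpha|\Delta|^\alpha=|\Delta|^\alpha(\mathcal H_0+\alpha V)$. Their generalized eigenfunctions decay rapidly at infinity. Multiplication by $|\Delta|^\alpha$ therefore embeds the generalized eigenspaces of $\mathcal H_0+\alpha V$ in those of $\mathcal H_\alpha$, and the latter in those of $(\mathcal H_0+\alpha V)^*$. The spectra agree, with multiplicities.

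By Duhamel's formula, the coefficient of $\alpha^2$ in $Z_3/Z_1$ is

$$\frac1{12}\sum_{h\in S_3}\operatorname{sgn}h\sum_{e,e'}\int_0^1ds\iint(V_eT_s)(x,x')\,(V_{e'}T_{1-s})(x',hx)\,dx\,dx', \tag{15}$$

where $T_s$ is the oscillator heat kernel. The subtraction of $Z_2$ in (2) removes exactly the terms in which $e=e'$ and $h$ is the identity or the reflection with normal $e$.

The remaining integrals are Gaussian. Put $J=2\cosh\omega-h-h^T$. The weight $T_s(x,x')T_{1-s}(x',hx)$ has mass $1/\det J$. Up to a common factor, the variables $U=e\cdot x$ and $U'=e'\cdot x'$ have variances and covariance

$$\sigma=\sinh\omega\;e\cdot J^{-1}e,\qquad\sigma'=\sinh\omega\;e'\cdot J^{-1}e',$$

$$\kappa=e\cdot[\sinh\omega(1-s)+h^T\sinh\omega s]J^{-1}e'.$$

The two derivatives produce a factor $\omega^2LL'/(UU')$, where

$$L=\frac{e\cdot(x\cosh\omega s-x')}{\sinh\omega s},\qquad L'=\frac{e'\cdot(x'\cosh\omega(1-s)-hx)}{\sinh\omega(1-s)}.$$

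Write $\dot\kappa=\omega^{-1}\partial_s\kappa$. The covariances of $L$ and $L'$ with $(U,U')$ are $(\frac12,\dot\kappa)$ and $(-\dot\kappa,\frac12)$. Regressing $L,L'$ on $U,U'$ and using $\langle U/U'\rangle=\kappa/\sigma'$, we find that the double integral in (15) equals

$$\frac{\omega^2}{\det J}\;\frac{\frac14-\dot\kappa^2-(\sigma-\sigma')\kappa\dot\kappa/(2\sigma\sigma')}{\sigma\sigma'-\kappa^2}.$$

The term containing $\sigma-\sigma'$ occurs only when $h$ is a reflection and exactly one of $e,e'$ is its normal. It is then odd under $s\to1-s$ and integrates to zero. The rest has the following limits as $\omega\to0$.

| $h$ | Pairs $(e,e')$ | Number of terms | Limit |
|---|---|---|---|
| identity | $e\ne e'$ | 6 | $[1-(s-\frac12)^2]/3$ |
| 3-cycle | $e'\notin\{e,he\}$ | 6 | $1/3$ |
| 3-cycle | $e'\in\{e,he\}$ | 12 | $0$ |
| reflection | not both its normal | 24 | $1/4$ |

The limits are uniform in $s$, since any endpoint zero of the denominator is simple and is shared by the numerator. The coefficient of $\alpha^2$ in $b_3$ is thus $\frac3{12}(\frac{11}6+2-6)=-\frac{13}{24}$. Using (2) and (3), we recover the result of [3]:

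$$a_3(1+\alpha)=\frac1{36}+\frac{\alpha^2}{12}+O(\alpha^4). \tag{16}$$

## 4. Continuation in the statistics parameter - growth, branching, and finite braid sums

Away from the real axis, poles of $R$ may cross the contour in (13). To follow them, fix $K\ge2\Lambda$ and consider, for $\operatorname{Re}\mu>0$,

$$N_K(\mu)=\int_0^K\frac{k^4\,dk}{(k^2+\mu^2)^2}=K+\frac{K\mu^2}{2(K^2+\mu^2)}+\frac{3\mu}2\arctan\frac\mu K-\frac{3\pi}4\mu. \tag{17}$$

The last expression is holomorphic off the two rays $\pm i[K,\infty)$. By (10), it is defined at both square roots of every eigenvalue. Only its last term is odd in $\mu$.

For any $\nu\in\mathcal T$, choose roots with $\operatorname{Re}\mu\ge0$ and set

$$B(\nu)=\frac2\pi\Big[{\sum}^*N_K(\mu)+\int_K^\infty k^4R(k)\,dk\Big]. \tag{18}$$

This is independent of $K$, and it equals $b_3$ near the real axis.

In both cases of (10) we have

$$|N_K(\mu)|\le\frac{CK^5}{|K^2+\mu^2|^2}.$$

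For $|\mu|<\Lambda$, this follows from the closed form in (17). For $|\arg\mu|<\pi/12$, it follows from the integral, since $|k^2+\mu^2|\ge c(k^2+|\mu|^2)$. Taking $K=2\Lambda$ and using (11) and (12), we get

$$|B(\nu)|\le C(1+|y|)^4. \tag{19}$$

Replacing one exponent $\mu$ on $X$ by $-\mu$ adds $3\mu$ to (18). We call a number *admissible* at $\nu$ if it has the form

$$B(\nu)+3(\mu_1+\dots+\mu_n) \tag{20}$$

for a finite, possibly empty, sublist of the exponents on $X$. The set of admissible numbers does not depend on the signs chosen for purely imaginary roots. Each admissible number has real part at least $\operatorname{Re}B(\nu)$.

Admissible numbers have the following *local algebraic property*. Given $\nu_0\in\mathcal T$ and $\ell\in\mathbb R$, there are a disc $D$ about $\nu_0$ and a monic polynomial $\Pi(\zeta,\nu)$ in $\zeta$, with coefficients holomorphic in $D$, such that for $\nu\in D$:

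(i) every root of $\Pi(\cdot,\nu)$ is admissible;

(ii) every admissible number with real part at most $\ell$ is a root.

Indeed, if (20) has real part at most $\ell$, then (19) bounds each of the nonnegative numbers $\operatorname{Re}\mu_j$, uniformly near $\nu_0$. By (10), this also bounds $|\mu_j|$. Hence only eigenvalues with $|\lambda|<\rho$ can occur, for a fixed $\rho$, which we choose as in the local splitting.

Let the roots of $\Pi$ be the values of (18) for all choices of signs of these finitely many exponents, with $K$ fixed and large. The rest of (18) is holomorphic in $\nu$ by the local splitting. The coefficients of $\Pi$ are even in each selected exponent and symmetric in them. They are therefore holomorphic symmetric functions of the selected eigenvalues, and so are holomorphic in $\nu$. This proves (i) and (ii).

Now continue $b_3$ from the real axis along any path in $\mathcal T$ along which continuation is possible. Consider the path parameters for which the continued function is admissible throughout a neighbourhood of the corresponding point. This set is open and contains the initial parameter. It is also closed. At a limit point, the continued function $b$ is locally bounded, so we can choose $\ell$ above its real part. Then $\Pi(b(\nu),\nu)$ vanishes on an open set by (ii), and hence throughout a disc about the limit point. Property (i) gives admissibility there.

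Every branch of $b_3$ is therefore admissible, and has real part at least $-C(1+|y|)^4$. Since $4b_2^2$ is a polynomial of degree four, we have proved the following.

**Theorem 1.** *Every analytic continuation of $a_3$ from $(1/4,7/4)$ along a path in $\mathcal T$ satisfies*

$$\operatorname{Re}a_3(\nu)\le C(1+|\operatorname{Im}\nu|)^4, \tag{21}$$

*with a constant independent of the path.*

This already disproves (1), because $\sin^2\pi(\frac12+iy)=\cosh^2\pi y$. That conclusion uses neither (14) nor (16).

To go further, suppose that all continuations of $b_3$ within $\mathcal T$ agree whenever they reach the same point. They then define a holomorphic function $b$ on the domain $\Omega\subset\mathcal T$ of all points that can be reached. We claim that $\operatorname{Re}b\to+\infty$ at every point $\nu_0\in\mathcal T\cap\partial\Omega$.

Otherwise, for some $\ell$, we have $\operatorname{Re}b<\ell$ on open sets arbitrarily close to $\nu_0$. There $b$ is a root of the corresponding polynomial $\Pi$. Remove the repeated factors of $\Pi$, and shrink $D$ so that the discriminant has no zero in $D\setminus\{\nu_0\}$. The root $b$ then continues along every path in this punctured disc. It is bounded because $\Pi$ is monic, and it is single-valued by assumption. Its singularity at $\nu_0$ is removable, contradicting $\nu_0\notin\Omega$.

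Thus $e^{-b}$, extended by zero outside $\Omega$, is continuous on $\mathcal T$. Radó's theorem states that a continuous function which is holomorphic off its zero set is holomorphic everywhere. The zeros are therefore isolated. Around an isolated zero, however, a holomorphic function cannot have a single-valued logarithm such as $-b$. Hence $\Omega=\mathcal T$.

The strip has width greater than one, so (14) now extends $a_3$ to an entire periodic function satisfying (21). By the Borel–Carathéodory inequality, an entire function whose real part has a polynomial upper bound is a polynomial. A periodic polynomial is constant, which contradicts (16). We conclude:

**Theorem 2.** *The continuation of $a_3$ is multivalued. Two paths in $\mathcal T$, starting on the real axis and ending at the same point, lead to different germs.*

We can now return to the counting of braids. For a compact real interval $I$ of positive length, let

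$$\varepsilon_M(I)=\inf\ \sup_{\nu\in I}\left|a_3(\nu)-\frac{\sum_{j=0}^Mp_j\cos\pi j\nu}{\sum_{j=0}^Mq_j\cos\pi j\nu}\right|.$$

The infimum runs over all coefficients for which the denominator is not identically zero. Zeros of the denominator are omitted from the supremum.

By (14), we may translate $I$ by an integer and shrink it so that it lies in $\mathcal T$. Suppose a ratio $W_1/W_2$ has error $\varepsilon\le1$, and normalize it by $\max_I|W_2|=1$. Then $|W_1|\le C$ and $|W_2a_3-W_1|\le\varepsilon$ on $I$.

Both $W_1$ and $W_2$ are polynomials of degree at most $M$ in $\cos\pi\nu$. The Bernstein–Walsh inequality bounds such a polynomial on any fixed compact set by $C^M$ times its maximum on any fixed interval or disc. Hence $|W_2a_3-W_1|\le C^{M+1}$ on two fixed chains of discs that start on $I$ and lead to the two germs of Theorem 2.

Call these germs $a^{(1)}$ and $a^{(2)}$, and fix a small closed disc $D_0$ on which their difference never vanishes. The two-constants theorem, applied along each chain, gives a number $\vartheta>0$, independent of $M$, such that

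$$|W_2a^{(i)}-W_1|\le C^{M+1}\varepsilon^\vartheta\quad\text{on }D_0,\qquad i=1,2.$$

Subtracting, we get $\max_{D_0}|W_2|\le C^{M+1}\varepsilon^\vartheta$. The Bernstein–Walsh inequality, now used from $D_0$ to $I$, gives $1\le C^{M+1}\varepsilon^\vartheta$. This is the lower bound.

In the other direction, $a_3$ is even, periodic and real analytic. Its cosine series therefore converges exponentially, and near $\nu=0$ it is a convergent power series in $\sin^2\pi\nu$. If that power series had infinite radius, $a_3$ would be entire, contrary to Theorem 2. We have arrived at our main result.

**Theorem 3.** *For every compact real interval $I$ of positive length, there are constants $C,c>0$ such that, for all $M\ge0$,*

$$e^{-C(M+1)}\le\varepsilon_M(I)\le Ce^{-cM}. \tag{22}$$

*The expansion of $a_3$ in powers of $\sin^2\pi\nu$ has a finite, nonzero radius of convergence. In particular, it has infinitely many nonzero terms.*

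## 5. Concluding Remarks

For ideal point anyons, the form anticipated in [7,8] is correct: $a_3$ has a rapidly convergent cosine series. This series cannot stop, however, and dividing one finite braid sum by another does not remove the obstruction. Whatever $\nu$-independent weights are assigned to the braids, accuracy $\varepsilon$ requires words of length at least of order $\log(1/\varepsilon)$. By (22), that order is attained with suitable weights. We do not claim that the unweighted counts of [8] attain it.

Theorem 2 also excludes any closed formula for $a_3$ that is meromorphic in $\mathcal T$. This covers rational expressions in $\nu$ and in trigonometric, gamma or polygamma functions of linear arguments.

Our constants are not explicit. We have not determined the coefficient of $\sin^4\pi\nu$ estimated in [6], nor whether the radius of convergence exceeds one. The argument is also specific to three particles, since it uses the fact that the collision circles on the sphere are disjoint.
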